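\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pr}[2]{\langle#1,#2\rangle}
\newcommand{\gap}{\overline\mu}
\newcommand{\Ntwo}{\mathcal N^2}
\newcommand{\Nw}{\mathcal N^{-\infty}}
\newcommand{\clN}{\overline{\mathcal N}^2}
\newcommand{\clNw}{\overline{\mathcal N}^{-\infty}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\mx}{x^{\mathfrak m}}
\newcommand{\nrm}{\operatorname{nrm}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\mA}{\mathbf A}
\newcommand{\mH}{\mathbf H}
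\newcommand{\mM}{\mathbf M}
\newcommand{\mP}{\mathbf P}
\newcommand{\mQ}{\mathbf Q}

\title{Interior point methods lose only a linear factor\\ in the narrow neighborhood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a polygonal curve with $T$ segments traverses a fixed wide neighborhood of the central path of a linear program with $n$ variables. Allamigeon, Dadush, Loho, Natura, and V\'egh gave an interior point method that stays in the narrow $\ell_2$-neighborhood and takes $O(n^{1.5}T\log n)$ iterations. We reduce this to $O(nT)$ and show that the factor $n$ is optimal for methods in that neighborhood. Their refined bound $O(\sqrt n\,S\log n)$, where $S$ is the sum of the straight line complexities of the coordinates, improves to $O(S\log n)$.

Our second result is a wide neighborhood method with $\widetilde O(\min\{\sqrt n\,T,\sqrt{TS}\})$ iterations. Up to logarithmic factors, this never exceeds the $\widetilde O(\sqrt n\,T)$ steps of the recent method of Dadush, Ma, Natura, and V\'egh, and it can be smaller by a factor $\sqrt n$. Every iteration of both methods is strongly polynomial. Both analyses use one superadditive potential on intervals of the central path.
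\end{abstract}

\section{Introduction}

This paper compares the number of iterations of a path-following method with the number of segments of the best polygonal trajectory. We work with the primal-dual pair
\begin{equation}\tag{LP}\label{LP}
\min\{\pr cx:\ \mA x=b,\ x\ge0\},\qquad \max\{\pr by:\ \mA^\top y+s=c,\ s\ge 0\},
\end{equation}
where $\mA\in\R^{m\times n}$ has rank $m$ and $1\le m<n$. Let $\F\subseteq\R^{2n}$ be the affine space of pairs $z=(x,s)$ that satisfy the equality constraints for some $y$. We assume that $\F$ contains a positive vector. Products and quotients of vectors are taken coordinatewise.

\paragraph{The central path and its neighborhoods}
For $\mu>0$ there is exactly one positive $z(\mu)=(x(\mu),s(\mu))\in\F$ with $x(\mu)s(\mu)=\mu\1$. These points form the central path. Writing $\gap(z)=\pr xs/n$ for the normalized gap, the \emph{narrow} (or $\ell_2$) and \emph{wide} neighborhoods of the path are
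\[
\Ntwo(\beta)=\{z\in\F: z>0,\ \norm{xs/\gap(z)-\1}\le\beta\},\quad
\Nw(\theta)=\{z\in\F: z>0,\ xs\ge(1-\theta)\gap(z)\1\}.
\]
Their closures are denoted by $\clN(\beta)$ and $\clNw(\theta)$.

\paragraph{Straight line complexity}
Fix $\mu_0>\mu_1\ge0$ and $\theta\in[0,1)$. Allamigeon, Dadush, Loho, Natura, and V\'egh \cite{ADLNV} measure the difficulty of reducing the gap from $\mu_0$ to $\mu_1$ in two ways.
\begin{itemize}
\item $T$ is the least number of segments of a piecewise linear curve $\Gamma\colon[\mu_1,\mu_0]\to\clNw(\theta)$ with $\gap(\Gamma(\mu))=\mu$, or $\infty$ if there is no such curve.
\item Let $\mx_i(g)$ be the largest value of $x_i$ over primal feasible solutions with objective value within $g$ of the optimum. Let $S_i$ be the least number of pieces of a continuous piecewise linear function lying between $(1-\theta)\mx_i$ and $\mx_i$ on $[n\mu_1,n\mu_0]$. Then $S=\sum_{i=1}^nS_i$.
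\end{itemize}
Their main result \cite[Theorems 1.1 and 1.4]{ADLNV} is a method in $\clN(\beta)$ whose number of iterations is bounded by both
\begin{equation}\label{eq:old}
O\Big(\frac{n^{1.5}}\beta\log\Big(\frac n{\beta(1-\theta)}\Big)\,T\Big)
\qquad\text{and}\qquad
O\Big(\frac{\sqrt n}\beta\log\Big(\frac n{\beta(1-\theta)}\Big)\,S\Big).
\end{equation}

Dadush, Ma, Natura, and V\'egh \cite{DMNV} went further in two directions. First, they proved that the trust region method of Lan, Monteiro, and Tsuchiya \cite{LMT} is within a constant factor of the best polygonal curve in the narrow neighborhood. This does not say how many segments that curve has. In terms of $T$ and $S$, the best estimates we know of are still \eqref{eq:old}. Second, they gave a wide neighborhood method that runs in current matrix multiplication time per segment, up to logarithmic factors. It builds on the robust short-step methods of \cite{CLS,vdB}, and it spends $\widetilde O(\sqrt n)$ steps on each of the $T$ segments.

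\subsection{Contributions}

We use the term \emph{iteration} as in \cite{ADLNV}. An iteration consists of a constant number of linear systems and projections and at most one approximate computation of singular values. Each iteration of our algorithms is deterministic and strongly polynomial.

\paragraph{A linear factor in the narrow neighborhood}
Our first algorithm, \textsc{Narrow-IPM}, is a trust region method. It does not need to know $\theta$.

\begin{theorem}\label{thm:T}
Let $\beta\in(0,1/6]$ and $d=\min\{m,n-m\}$. From any $z^0\in\Ntwo(\beta)$ with $\gap(z^0)\le\mu_0$, \textsc{Narrow-IPM} follows a polygonal curve in $\clN(\beta)$ to a point $z^1$ with $\gap(z^1)\le\mu_1$. The number of iterations is
\[
O\left(\min\left\{\frac n{\beta^2}\log\frac2{1-\theta},\ \ \frac{\sqrt{nd}}\beta\log\frac n{\beta(1-\theta)}\right\}\,T\right).
\]
\end{theorem}

For fixed $\beta$ and $\theta$, the first term gives $O(nT)$ in place of $O(n^{1.5}T\log n)$. The second term improves the first bound of \eqref{eq:old} by a factor $n/\sqrt d\ge\sqrt n$ for all values of the parameters. In the bound in terms of $S$, the polynomial factor disappears.

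\begin{theorem}\label{thm:S}
The number of iterations in Theorem~\ref{thm:T} is also
$O\big(\beta^{-2}\log\big(\frac n{1-\theta}\big)\,S\big)$.
\end{theorem}

By symmetry, $S$ may be replaced by its dual counterpart. For fixed $\beta$, every iteration bound deduced from the second estimate in \eqref{eq:old} now improves by $\sqrt n$. Two examples are Theorems 1.6 and 1.7 of \cite{ADLNV}. The number of iterations is $O(\log n)$ times the total number of vertices on the $n$ shadow vertex simplex paths that define $\mx$. It is also within a factor $O(n\log\frac{n\vartheta}{1-\theta})$ of any method that moves along line segments in the wide neighborhood of a $\vartheta$-self-concordant barrier.

\paragraph{A matching lower bound}
No method confined to the narrow neighborhood has a smaller factor in front of $T$.

\begin{theorem}\label{thm:lower}
Let $\mu_0=1$, $\mu_1=0$, and $\theta=3/4$. For every $n$ divisible by $4$, there is a linear program with $T=1$ and $S=n$ in which every polygonal curve in $\clN(1/6)$ from gap $1$ to gap $0$ has more than $n/4$ segments.
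\end{theorem}

Thus the worst-case ratio between the narrow and the wide straight line complexity is $\Theta(n)$, and Theorem~\ref{thm:S} is tight up to its logarithm.

\paragraph{Fewer iterations in the wide neighborhood}
Our second algorithm, \textsc{Wide-IPM}, escapes this lower bound by occasionally jumping through a wide neighborhood. All iterations spent on computing the jumps are included in the count.

\begin{theorem}\label{thm:wide}
Given $\theta$, let $K=\lceil16n^4/(1-\theta)^2\rceil$. From any $z^0\in\Ntwo(1/6)$ with $\gap(z^0)\le\mu_0$, \textsc{Wide-IPM} follows a polygonal curve in $\clNw(1-\frac1{5K})$ to a point $z^1\in\clN(1/6)$ with $\gap(z^1)\le\mu_1$. The number of iterations is
\[
O\left(\min\big\{\sqrt{TS},\ \sqrt n\,T,\ S\big\}\,\log^2(n)\log\frac n{1-\theta}\right).
\]
\end{theorem}

The cost per segment is therefore $\widetilde O(\sqrt{S/T})$ when $S\le nT$. One may think of $S/T$ as the average number of coordinates that change their behavior from one segment to the next. The table summarizes the results for fixed $\beta$ and $\theta$.

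\begin{center}
\begin{tabular}{lll}
\hline
neighborhood & previous bound & this paper\\ \hline
narrow & $O(n^{1.5}\,T\log n)$ \cite{ADLNV} & $O(nT)$\\
narrow & $O(\sqrt n\,S\log n)$ \cite{ADLNV} & $O(S\log n)$\\
wide & $\widetilde O(\sqrt n\,T)$ \cite{DMNV} & $\widetilde O(\min\{\sqrt n\,T,\sqrt{TS}\})$\\ \hline
\end{tabular}
\end{center}

These are iteration bounds. The steps in \cite{DMNV} are made cheap by data structures, and we do not claim to improve their total number of arithmetic operations.

\subsection{Techniques}

\paragraph{The drift}
When the parameter decreases from $\mu$ to $\rho\mu$, the variables $x_i$ and $s_i$ on the central path are multiplied by two numbers with product $\rho$. Let $a_i$ be the larger one. If the path is a straight line, then every $a_i$ equals $1$. We call $D=-\sum_i\log a_i$ the \emph{drift} of the interval. Its terms can have either sign, but primal-dual orthogonality gives
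\[
\sum_{i}(a_i-1-\log a_i)\le(1-\rho)D .
\]
Hence an interval with drift below a small constant can be crossed by one trust region step. The drift is superadditive, so it bounds the number of steps. A segment of the wide neighborhood has drift $O(n)$, and the drifts of all segments add up to $O(S\log n)$.

The analysis in \cite{ADLNV} instead pays $O(\sqrt n\log n)$ iterations for each of up to $n$ singular values per segment. The drift shows that they cannot all be so expensive.

\paragraph{Jumps}
In the narrow neighborhood, an interval with drift $E$ can cost $\Omega(E)$ steps, because the drift may occur in small portions at very different scales. A jump handles all scales together. It extrapolates the current point as if the path were straight, projects the result onto $\F$ in the divergence of the logarithmic barrier, and recenters. The last two tasks are barrier minimization problems with initial error $O(E+1)$, and each takes $\widetilde O(\sqrt{E+1})$ Newton steps. Summing over the segments by Cauchy--Schwarz gives $\sqrt{TS}$.

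\subsection{Related Work}

Polygonal curves in the wide neighborhood underlie the exponential lower bounds of \cite{ABGJ,AGV}. As a tool for upper bounds, straight line complexity has been applied to two-variable-per-inequality programs \cite{DKNOV24} and to circuit diameters \cite{DKK}. We do not treat initialization or the growth of encoding lengths across iterations; see \cite{DKNOV26}. Strongly polynomial algorithms for general linear programming were announced in 2026; see \cite{LTF} and the work of OpenAI cited there. They do not follow the central path of the input program.

Long steps across straight parts of the path originate with Vavasis and Ye \cite{VY}. The curvature integral of \cite{SSZ,MT} is an earlier way of counting steps by a quantity attached to intervals of the path.

Several of our tools are borrowed. The trust region step and the rule for choosing its partition are from \cite{LMT}, and its first strongly polynomial implementation is in \cite{DMNV}. We need only a crude variant, which we derive from the classical link between secular equations and rank-one eigenvalue problems \cite{Golub}. Polarization is from \cite{ADLNV}. So is the idea behind Lemma~\ref{lem:gap}, which adapts their Lemma~7.8; see also \cite{DKK}. The plan of crossing a polarized interval by solving an auxiliary problem in a wide region is that of \cite{DMNV}, who use $\ell_\infty$ trust regions. Lemma~\ref{lem:center} is a version, for the logarithmic barrier, of the square-root bound of Dvurechensky and Nesterov \cite{DN}. Our contributions are the drift and its estimates, the jump whose cost is controlled by the drift, and the lower bound.

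\subsection{Organization of the Paper}

Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:drift} introduces the drift and bounds it by $T$ and $S$. Section~\ref{sec:step} describes \textsc{Narrow-IPM}, and Section~\ref{sec:count} proves Theorems~\ref{thm:T} and~\ref{thm:S}. Theorem~\ref{thm:wide} is proved in Section~\ref{sec:wide}, and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Linear Algebra}

Norms are Euclidean. A bound on a vector by a scalar applies to each coordinate. For an index set $J$, we write $\1_J$ for its indicator vector and $\Pi_J$ for the diagonal matrix with diagonal $\1_J$. Let $W=\ker\mA$ and $Z=W\times W^\perp$. The space $\F$ is a translate of $Z$, and $\gap$ is an affine function on $\F$.

A \emph{selector} is a set $I\subseteq[2n]$ that contains exactly one of the two coordinates $x_i,s_i$ for each $i\in[n]$. Its complement is always called $J$. A selector corresponds to the partition $[n]=B\cup N$ in which $i\in B$ if $x_i$ is selected. We regard $z_I$ and $z_J$ as vectors indexed by $[n]$, so that $xs=z_Iz_J$. Given a selector, $z^{[\rho]}$ denotes the vector that equals $z_I$ on $I$ and $\rho z_J$ on $J$.

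To avoid square roots, let $\nrm(y)$ be the least integer multiple of $\norm y_\infty$ that is at least $\norm y$. It can be found by comparing squares, and $\norm y\le\nrm(y)\le2\norm y$. Pseudoinverses, orthogonal projections, and tests for positive semidefiniteness are strongly polynomial by Gaussian elimination. We also use the following result.

\begin{theorem}[{\cite[Theorem 6.16]{ADLNV}}]\label{thm:svd}
Given a matrix with singular values $\sigma_k$, zeros included, one can compute numbers $\hat\sigma_k\in[\sigma_k,2\sigma_k]$ in deterministic strongly polynomial time.
\end{theorem}

\subsection{Centers and Newton Steps}

For $y>0$, let $\Psi(y)=\sum_j(y_j-1-\log y_j)$. This nonnegative convex function is the usual proximity measure for the logarithmic barrier \cite{RTV}.

\begin{proposition}\label{prop:psi}
Let $y>0$ and $r=\norm{y-\1}$.
\begin{enumerate}
\item[(i)] We have $r\le2\Psi(y)+1$. If $\Psi(y)\le1/4$, then $r\le2\sqrt{\Psi(y)}$. If $r\le1/2$, then $\Psi(y)\le r^2$.
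\item[(ii)] If $\norm{y'-\1}\le1/2$, then $\Psi(yy')\le2\Psi(y)+1$.
\end{enumerate}
\end{proposition}
\begin{proof}
The number $a-1-\log a=\int_1^a\frac{u-1}u\,du$ lies between $\frac{(a-1)^2}{2\max\{1,a\}}$ and $\frac{(a-1)^2}{2\min\{1,a\}}$. The upper estimate gives the last claim in (i). The lower estimate gives $\Psi(y)\ge r^2/(2+2r)$, which implies the other two. For (ii), apply (i) to
$\Psi(yy')=\Psi(y)+\Psi(y')+\pr{y-\1}{y'-\1}$.
\end{proof}

Let $U\subseteq\R^k$ be a subspace and let $y,p>0$. By the existence of the central path, there is a unique $y^*>0$ with $y^*\in y+U$ and $1/y^*\in p+U^\perp$. We call it the \emph{$U$-center} of $(y,p)$.

\begin{proposition}\label{prop:center}
The $U$-center $y^*$ of $(y,p)$ satisfies
\[
\sum_j\Big(\frac{y_j}{y_j^*}+p_jy^*_j\Big)=k+\pr yp\qquad\text{and}\qquad\Psi(y/y^*)+\Psi(py^*)=\Psi(yp).
\]
If $\norm{yp-\1}\le\eta\le1/2$, then $\norm{(y/y^*,py^*)-\1}\le2\eta$.
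\end{proposition}
\begin{proof}
Expanding $\pr{y-y^*}{p-1/y^*}=0$ gives the first identity. Subtracting $2k+\sum_j\log(y_jp_j)$ from both sides gives the second. The last claim then follows from Proposition~\ref{prop:psi}(i).
\end{proof}

The \emph{Newton step} at $(y,p)$ is the solution $(\Delta y,\Delta p)\in U\times U^\perp$ of $p\Delta y+y\Delta p=\1-yp$. The next statement is standard \cite{MTY}.

\begin{proposition}\label{prop:newton}
Suppose $\norm{yp-\1}\le\eta\le1/2$. For $\alpha\in[0,1]$, the pair $(y',p')=(y+\alpha\Delta y,p+\alpha\Delta p)$ is positive and satisfies $\norm{y'p'-\1}\le(1-\alpha)\eta+\alpha^2\eta^2$. For $\alpha=1$ we have $\pr{y'}{p'}=k$.
\end{proposition}
\begin{proof}
We have $y'p'-\1=(1-\alpha)(yp-\1)+\alpha^2\Delta y\Delta p$. The vectors $\Delta y\sqrt{p/y}$ and $\Delta p\sqrt{y/p}$ are orthogonal, and their sum has squared norm at most $2\eta^2$. Hence their product $\Delta y\Delta p$ has norm at most $\eta^2$ and coordinate sum $0$. Positivity follows by continuity in $\alpha$.
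\end{proof}

We apply these facts to \eqref{LP} with $U=W$, $(y,p)=(x,s/\mu)$, and $y^*=x(\mu)$. For positive $z\in\F$, the first identity of Proposition~\ref{prop:center} reads
\begin{equation}\label{eq:sum}
\sum_{j=1}^{2n}\frac{z_j}{z_j(\mu)}=n+n\,\frac{\gap(z)}\mu .
\end{equation}
Call a positive $z\in\F$ \emph{$(\mu,\eta)$-centered} if $\norm{xs/\mu-\1}\le\eta$. For $\eta\le1/2$, such a point satisfies
\begin{equation}\label{eq:centered}
\norm{z/z(\mu)-\1}\le2\eta\qquad\text{and}\qquad z\in\Ntwo(2\eta).
\end{equation}
The second claim holds because $\norm{xs-\gap(z)\1}\le\norm{xs-\mu\1}$ and $\gap(z)\ge\mu/2$. The Newton step at $(x,s/\mu)$ is the \emph{corrector step with target $\mu$}. It produces a $(\mu,\eta^2)$-centered point with gap exactly $\mu$.

\section{The Drift of the Central Path}\label{sec:drift}

\begin{definition}[Drift]
For $0<\mu'<\mu$, let
\[
D_i(\mu',\mu)=\min\Big\{\log\frac{x_i(\mu)}{x_i(\mu')},\ \log\frac{s_i(\mu)}{s_i(\mu')}\Big\},\qquad D(\mu',\mu)=\sum_{i=1}^nD_i(\mu',\mu).
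\]
Let $D(0,\mu)=\sup_{0<\mu'<\mu}D(\mu',\mu)$. For an interval $\G=(\mu',\mu]$, we also write $D(\G)$.
\end{definition}

Put $\rho=\mu'/\mu$ and $a_i=\exp(-D_i(\mu',\mu))$. The two ratios $x_i(\mu')/x_i(\mu)$ and $s_i(\mu')/s_i(\mu)$ are $a_i$ and $\rho/a_i$ in some order, and $a_i\ge\sqrt\rho\ge\rho/a_i$.

\begin{lemma}\label{lem:drift}
With this notation,
\begin{equation}\label{eq:identity}
\Psi(a)+\rho\,\Psi(1/a)=(1-\rho)\,D(\mu',\mu).
\end{equation}
Moreover, if $\G_1,\dots,\G_k$ are disjoint subintervals of $\G$, then $\sum_lD(\G_l)\le D(\G)$.
\end{lemma}
\begin{proof}
Equation \eqref{eq:sum} for $z=z(\mu')$ says that $\sum_i(a_i+\rho/a_i)=n(1+\rho)$. So only the logarithms remain on the left of \eqref{eq:identity}, and they add up to $-(1-\rho)\sum_i\log a_i$. This proves \eqref{eq:identity}, and shows that $D\ge0$.

Each $D_i$ is the minimum of two additive functions of the interval. Hence $D(\mu'',\mu')+D(\mu',\mu)\le D(\mu'',\mu)$ for $0<\mu''<\mu'<\mu$, and for $\mu''=0$ by taking suprema. Together with $D\ge0$, this gives the second claim.
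\end{proof}

\subsection{Segments in the Wide Neighborhood}

The next proof tests the neighborhood inequality at one point of a segment, as in \cite[Lemmas 3.6 and 3.7]{ADLNV}. Averaging over the coordinates avoids a factor $\log n$.

\begin{lemma}\label{lem:wide-drift}
If the line segment $[z,z']$ lies in $\clNw(\theta)$, and $\mu=\gap(z)>\mu'=\gap(z')$, then
$D(\mu',\mu)\le n\log\frac4{1-\theta}$.
\end{lemma}
\begin{proof}
By passing to subsegments, we may assume $\mu'>0$. Define
\[
p=\frac{x}{x(\mu)}+\frac{x'}{x(\mu')},\qquad q=\frac s{s(\mu)}+\frac{s'}{s(\mu')}.
\]
By \eqref{eq:sum}, $\sum_i(p_i+q_i)=4n$. The inequality of arithmetic and geometric means gives $\prod_ip_iq_i\le4^n$.

Let $\alpha=1/(1+\sqrt\rho)$, so that $1-\alpha=\alpha\sqrt\rho$. The point $\bar z=(1-\alpha)z+\alpha z'$ has gap $\sqrt\rho\,\mu$. We have $\bar x_i\le p_i\max\{(1-\alpha)x_i(\mu),\alpha x_i(\mu')\}$, and likewise for $\bar s_i$. Therefore
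\[
(1-\theta)\sqrt\rho\,\mu\le\bar x_i\bar s_i\le p_iq_i\,\mu\,\alpha^2\max\{\sqrt\rho,a_i\}\max\{\sqrt\rho,\rho/a_i\}\le p_iq_i\,a_i\sqrt\rho\,\mu .
\]
Thus $1/a_i\le p_iq_i/(1-\theta)$. Taking logarithms and summing over $i$ finishes the proof.
\end{proof}

\subsection{Polarized Intervals}

We use a two-sided form of the polarization in \cite[Definition 3.1]{ADLNV}.

\begin{definition}
An interval $\G=(\mu',\mu]$ is \emph{$K$-flat for $i$} if at least one of the functions $x_i(\cdot)$, $s_i(\cdot)$ varies by a factor of at most $K$ on $\G$. It is \emph{$K$-polarized} if it is $K$-flat for every $i$. In that case we fix a selector consisting of such coordinates and call it the selector of $\G$.

Let $T_K$ be the least number of $K$-polarized intervals that partition $(\mu_1,\mu_0]$. Let $S_{K,i}$ be the corresponding number for intervals that are $K$-flat for $i$, and let $S_K=\sum_iS_{K,i}$.
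\end{definition}

Taking a common refinement shows that $T_K\le S_K$, and clearly $S_K\le nT_K$. If $\G$ is $K$-polarized, then $D(\G)\le n\log K$. Since $z_I(\nu)z_J(\nu)=\nu\1$, its selector satisfies
\begin{equation}\label{eq:polar}
K^{-1}\le z(\rho\nu)\big/z(\nu)^{[\rho]}\le K\qquad\text{for all positive $\nu,\rho\nu$ in the closure of $\G$.}
\end{equation}

\begin{lemma}\label{lem:translate}
If $K\ge16n^4/(1-\theta)^2$, then $T_K\le T$. If $K\ge4n/(1-\theta)$, then $S_K\le2S$.
\end{lemma}
\begin{proof}
By \cite[Theorem 3.5 and Corollary 3.4]{ADLNV}, the range $(\mu_1,\mu_0]$ splits into $T$ intervals with the following property. On each interval and for each $i$, one of $x_i(\cdot),s_i(\cdot)$ stays between $(1-\theta)^2/(16n^3)$ and $n$ times its value at the upper endpoint. This gives the first claim.

By \cite[Lemma 4.5]{ADLNV}, there is a function $\phi_i$ with $\frac{1-\theta}2\mx_i\le\phi_i\le\mx_i$ on $(n\mu_1,n\mu_0]$. It has at most $2S_i$ pieces, each constant or proportional to the argument. By \cite[Lemma 1.2]{ADLNV}, $\mx_i(n\mu)/(2n)\le x_i(\mu)\le\mx_i(n\mu)$. So $x_i(\mu)/\phi_i(n\mu)$ lies in $[\frac1{2n},\frac2{1-\theta}]$. On a constant piece, $x_i$ varies by a factor of at most $4n/(1-\theta)$. On a proportional piece, the same holds for $s_i=\mu/x_i$.
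\end{proof}

\begin{lemma}\label{lem:amortized}
If $\G_1,\dots,\G_k$ are $K$-polarized intervals that partition $(\mu_1,\mu_0]$, then $\sum_lD(\G_l)\le2S_K\log K$.
\end{lemma}
\begin{proof}
We may assume $\mu_1>0$, since the other case follows by a limit. Fix $i$ and a partition into $S_{K,i}$ intervals that are $K$-flat for $i$. Consider one of these intervals, and say that $x_i$ is the coordinate that varies little on it. The $\G_l$ contained in it are consecutive. Bounding each $D_i(\G_l)$ by its $x_i$-term gives a telescoping sum, which is at most $\log K$.

Fewer than $S_{K,i}$ of the $\G_l$ are not contained in a single flat interval of this partition. Each of them has $D_i(\G_l)\le\log K$, because it is $K$-polarized. Hence $\sum_lD_i(\G_l)\le2S_{K,i}\log K$, and we sum over $i$.
\end{proof}

\section{The Trust Region Step}\label{sec:step}

Fix $\beta\in(0,1/6]$, and set
\[
\delta=\beta/10,\qquad\eps=\delta/200 .
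\]
An \emph{iterate with parameter $\mu$} is a $(\mu,\eps)$-centered point with gap $\mu$. Since $\beta^8\le\eps$, three corrector steps turn any $(\mu,\beta)$-centered point into an iterate. Central path points are iterates. By \eqref{eq:centered} and \eqref{eq:polar}, if $z$ and $z'$ are iterates whose parameters $\mu$ and $\rho\mu$ lie in the closure of one $K$-polarized interval, then
\begin{equation}\label{eq:polar2}
(2K)^{-1}\le z'/z^{[\rho]}\le2K .
\end{equation}
In this section, $z=(x,s)$ is an iterate with parameter $\mu$, and $L=z^{-1}Z$.

\begin{definition}
For $\kappa\ge0$, a \emph{$(\kappa,\tau)$-direction} for the selector $I$ is a vector $w\in L$ with
\[
\norm{w_I}\le\tau(1+\kappa)\qquad\text{and}\qquad\norm{\1-w_J}\le\tau\kappa .
\]
\end{definition}

Such a direction allows us to multiply the parameter by $\kappa/(1+\kappa)$, so a small $\kappa$ means a long step.

\begin{lemma}\label{lem:safe}
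Let $w$ be a $(\kappa,2\delta)$-direction, $\rho=\kappa/(1+\kappa)$, and $z^+=z\big(\1-w/(1+\kappa)\big)$. Then $[z,z^+]\subseteq\clN(\beta)$. If $\kappa>0$, then $z^+$ is $(\rho\mu,\beta/2)$-centered. If $\kappa=0$, then $z_I^+>0$ and $z^+_J=0$, so $z^+$ is a strictly complementary optimal solution.
\end{lemma}
\begin{proof}
We have $z^+\in\F$ and $z^+=z^{[\rho]}(\1+e)$, where $e_I=-w_I/(1+\kappa)$ and $e_J=(\1-w_J)/\kappa$. For $\kappa=0$ we take $e_J=0$. Both $e_I$ and $e_J$ have norm at most $2\delta$.

For $\alpha\in[0,1]$ let $\rho'=1-\alpha+\alpha\rho$. Then $(1-\alpha)z+\alpha z^+=z^{[\rho']}(\1+e')$ for some $e'$ with $|e'|\le|e|$. The vector of products at this point is $\rho'xs(\1+e'_I)(\1+e'_J)$. If $\rho'>0$, the point is therefore $(\rho'\mu,\eta)$-centered with $\eta=\eps+(1+\eps)(4\delta+4\delta^2)\le\beta/2$. The claims follow from \eqref{eq:centered}, with a limit when $\rho'=0$.
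\end{proof}

\subsection{Computing a Direction for a Given Selector}

\begin{lemma}\label{lem:solve}
Given $I$, one can compute in strongly polynomial time a number $\kappa\ge0$ and a $(\kappa,2\delta)$-direction for $I$, such that $\kappa\le\kappa^*$ whenever $I$ has a $(\kappa^*,\delta/3)$-direction.
\end{lemma}
\begin{proof}
Let $\mQ$ be the orthogonal projection onto $L^\perp$, and define
\[
q=\mQ\1_J,\qquad\mM=\mQ\Pi_I\mQ,\qquad\mH=\delta^{-2}qq^\top-\mM .
\]
The symmetric matrix $\mH$ vanishes on $L$. Its largest eigenvalue $t^*$ is thus nonnegative, and it is one of the singular values of $\mH$. Among the numbers that Theorem~\ref{thm:svd} returns for $\mH$, let $t$ be the least with $t\,\Id\succeq\mH$. Then $t^*\le t\le2t^*$.

Since $qq^\top\preceq\delta^2(\mM+t\,\Id)$, the vector $q$ lies in the image of $\mM+t\,\Id$. Let $\lambda=(\mM+t\,\Id)^+q$. It lies in $L^\perp$, because $\mQ$ commutes with $\mM$. The same matrix inequality gives $\pr q\lambda^2\le\delta^2\pr q\lambda$, and hence
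\[
(1+t)\norm{\lambda_I}^2+t\norm{\lambda_J}^2=\pr q\lambda\le\delta^2 .
\]
Put $y=\Pi_I\lambda+t\lambda$. Then $\norm{y_I}\le\delta\sqrt{1+t}$ and $\norm{y_J}\le\delta\sqrt t$. Also $\mQ y=q$, so $w=\1_J-y$ lies in $L$. We output $w$ and
\[
\kappa=\max\Big\{\frac{\nrm(y_I)}{2\delta}-1,\ \frac{\nrm(y_J)}{2\delta}\Big\}.
\]
By construction, $w$ is a $(\kappa,2\delta)$-direction and $\kappa\le\max\{\sqrt{1+t}-1,\sqrt t\}=\sqrt t$.

Now let $w^*$ be a $(\kappa^*,\delta/3)$-direction. For every unit vector $h\in L^\perp$,
\[
|\pr qh|=|\pr{\1_J-w^*}h|\le\frac\delta3\big(\norm{h_I}+\sqrt2\,\kappa^*\big)\le\delta\sqrt{\norm{h_I}^2+(\kappa^*)^2/2}\,,
\]
where the last step uses Cauchy--Schwarz and $\sqrt5\le3$. So $h^\top\mH h\le(\kappa^*)^2/2$. It follows that $\kappa^2\le t\le2t^*\le(\kappa^*)^2$.
\end{proof}

\subsection{Choosing the Selector}

The spaces $x^{-1}W$ and $s^{-1}W^\perp$ are orthogonal complements for the inner product with weights $xs/\mu$. So there is a unique $(u,v)\in L$ with $u+v=\1$. Up to sign and scaling, this is the affine scaling direction. As in \cite{LMT,ADLNV}, the \emph{associated selector} is the one with $N=\{i:u_i\ge1/2\}$.

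\begin{lemma}\label{lem:selector}
If some selector has a $(\kappa^*,\delta/15)$-direction, then the associated selector has a $(\kappa^*,\delta/3)$-direction.
\end{lemma}
\begin{proof}
Let $(B',N')$ be the partition and $w$ the direction in the hypothesis. The vector $(y^x,y^s)=(\1_{N'},\1_{B'})-w$ has norm at most $\delta(1+2\kappa^*)/15$. Let $\mP_x$ be the projection onto $x^{-1}W$ along $s^{-1}W^\perp$. Then $u=\mP_x\1$, and so
\[
u-\1_{N'}=\mP_x\1_{B'}-(\Id-\mP_x)\1_{N'}=\mP_xy^s-(\Id-\mP_x)y^x .
\]
In the weighted inner product, the last two terms are orthogonal and no longer than $y^s$ and $y^x$, respectively. The weights lie in $[1-\eps,1+\eps]$, so $\norm{u-\1_{N'}}\le\delta(1+2\kappa^*)/10$.

If $\kappa^*\le1$, this is less than $1/2$. Then $N'=N$, and $w$ itself is the required direction. If $\kappa^*>1$, take $\bar w=(u,v)$. For the associated selector, both $\bar w_I$ and $\1-\bar w_J$ have norm $\norm{u-\1_N}$. Since $\1_N$ is a nearest $0/1$ vector to $u$, this norm is at most $\delta(1+2\kappa^*)/10\le\delta\kappa^*/3$.
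\end{proof}

\subsection{Description of the Algorithm}

The \emph{basic step} from the iterate $z$ is one iteration, and it proceeds as follows.
\begin{enumerate}
\item Compute the associated selector, and apply Lemma~\ref{lem:solve} to it to get $\kappa$ and $w$.
\item Move to $z^+=z(\1-w/(1+\kappa))$, and set $\mu^+=\mu\kappa/(1+\kappa)$.
\item If $\mu^+>0$, take three corrector steps with target $\mu^+$.
\end{enumerate}
\textsc{Narrow-IPM} first takes three corrector steps from $z^0$ with target $\gap(z^0)$. It then repeats the basic step until the parameter is at most $\mu_1$.

The initial corrector steps keep the gap constant, so they stay in $\Ntwo(\beta)$ by Proposition~\ref{prop:newton}. The rest of the trajectory lies in $\clN(\beta)$ by Lemma~\ref{lem:safe}, Proposition~\ref{prop:newton}, and \eqref{eq:centered}. Lemmas~\ref{lem:solve} and~\ref{lem:selector} give the one property of the step that the analysis needs.

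\begin{proposition}\label{prop:step}
If some selector has a $(\kappa^*,\delta/15)$-direction at $z$, then $\mu^+\le\mu\kappa^*/(1+\kappa^*)$.
\end{proposition}

\begin{remark}
The certificates in \cite[Theorem 1.4]{ADLNV} are also available. If $\kappa=0$, let $\bar v=(s-s^+)/\mu\in W^\perp$ and $\bar w=(x-x^+)/\mu\in W$. Then $\bar v_B,\bar w_N>0$, and $(x^+_B\bar v_B,s_N^+\bar w_N)=(xs/\mu)(\1-w_I)$ is within distance $\beta$ of $\1$.
\end{remark}

\section{Iteration Bounds in the Narrow Neighborhood}\label{sec:count}

A \emph{run} is a sequence of iterates in which the parameter of each member is at most the value $\mu^+$ of the basic step from its predecessor. In both of our algorithms, the iterates at which basic steps begin form a run. For a fixed run, $\#\G$ denotes the number of its members with parameter in $\G$. The theorems follow from two lemmas.

\begin{lemma}\label{lem:count}
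For every run and every interval $\G=(\mu',\mu]$, we have $\#\G\le1+D(\G)/\eps^2$. If $\mu'>0$, then also
\[
\#\G\le1+\eps^{-1}\sqrt{D(\G)\log(\mu/\mu')}\,.
\]
\end{lemma}

For an iterate $z$ and a selector $I$, let $\mP$ be the orthogonal projection onto $z^{-1}Z$. We call the singular values of $\Pi_J\mP$ the \emph{scales} of $(z,I)$. They lie in $[0,1]$.

\begin{lemma}\label{lem:gap}
Let $\G$ be $K$-polarized with selector $I$, let $z$ be an iterate with parameter $\mu\in\G$, and let $K'=nK^2/\eps$.
\begin{enumerate}
\item[(i)] At most $2d$ scales of $(z,I)$ lie in $(0,1)$.
\item[(ii)] Let $0\le\rho_-<\rho_+\le1$ and $\G'=(\rho_-\mu,\rho_+\mu]\subseteq\G$. If no scale lies in $(\rho_-,\rho_+)$, then every run has
$\#\G'\le3+2\eps^{-1}\sqrt{D(\G')\log K'}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:T}]
The number of basic steps is $\#(\mu_1,\mu_0]$. The curve $\Gamma$ divides this range into $T$ intervals. By Lemmas~\ref{lem:wide-drift} and~\ref{lem:count}, each contains at most $1+\eps^{-2}n\log\frac4{1-\theta}$ members of the run. This is the first bound.

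For the second bound, let $K=16n^4/(1-\theta)^2$. By Lemma~\ref{lem:translate}, the range splits into at most $T$ intervals that are $K$-polarized. Let $\G$ be one of them, and let $z$ be the first member of the run with parameter $\mu\in\G$, if there is one. Cut $\G\cap(0,\mu]$ at the points $\sigma\mu$, where $\sigma$ ranges over the scales of $(z,I)$. This gives at most $2d+1$ intervals, and their drifts add up to at most $D(\G)\le n\log K$. By Lemma~\ref{lem:gap}(ii) and Cauchy--Schwarz,
\[
\#\G\le3(2d+1)+\frac2\eps\sqrt{(2d+1)\,n\log K\log K'}=O\Big(\frac{\sqrt{nd}}\beta\log\frac n{\beta(1-\theta)}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:S}]
Let $K=4n/(1-\theta)$, and partition $(\mu_1,\mu_0]$ into $T_K$ intervals that are $K$-polarized. Lemmas~\ref{lem:count} and~\ref{lem:amortized} bound the number of basic steps by $T_K+2\eps^{-2}S_K\log K$. By Lemma~\ref{lem:translate}, $T_K\le S_K\le2S$.
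\end{proof}

The next two subsections prove the lemmas.

\subsection{Every Step Consumes Drift}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We first show that a basic step from an iterate $z$ with parameter $\nu$ satisfies
\begin{equation}\label{eq:consume}
(1-\nu^+/\nu)\,D(\nu^+,\nu)\ge\eps^2\qquad\text{whenever }\nu^+>0 .
\end{equation}
Let $\rho\in(0,1)$ satisfy $(1-\rho)D(\rho\nu,\nu)\le\eps^2$. We claim that $\nu^+\le\rho\nu$.

Let $a$ be as in Lemma~\ref{lem:drift} for the interval $(\rho\nu,\nu]$. Choose $I$ so that $z_I(\rho\nu)=a\,z_I(\nu)$ and $z_J(\rho\nu)=(\rho/a)z_J(\nu)$. By \eqref{eq:identity}, $\Psi(a)\le\eps^2$. Hence $\norm{a-\1}\le2\eps$ and $\norm{1/a-\1}\le4\eps$. By \eqref{eq:centered}, the vector $\chi=z(\nu)/z$ satisfies $\chi\le2$ and $\norm{\chi-\1}\le4\eps$. With $\kappa^*=\rho/(1-\rho)$, define
\[
w=(1+\kappa^*)\frac{z(\nu)-z(\rho\nu)}z+\frac{z-z(\nu)}z\in z^{-1}Z .
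\]
Using $(1+\kappa^*)\rho=\kappa^*$, we compute
\[
w_I=(1+\kappa^*)\chi_I(\1-a)+(\1-\chi_I),\qquad\1-w_J=\kappa^*\chi_J(1/a-\1).
\]
So $w$ is a $(\kappa^*,8\eps)$-direction. As $8\eps\le\delta/15$, Proposition~\ref{prop:step} proves the claim. Consequently $(1-\rho)D(\rho\nu,\nu)>\eps^2$ for all $0<\rho<\nu^+/\nu$, and \eqref{eq:consume} follows by continuity.

Now take $k$ consecutive members of the run with parameters $\nu_1>\dots>\nu_k$ in $\G$. The intervals $\G_l=(\nu_l^+,\nu_l]$ for $l<k$ are disjoint subintervals of $\G$ with positive endpoints. By \eqref{eq:consume} and Lemma~\ref{lem:drift}, $(k-1)\eps^2\le D(\G)$. Since $1-\rho\le\log(1/\rho)$, we also get
\[
(k-1)\eps\le\sum_{l<k}\sqrt{D(\G_l)\log(\nu_l/\nu_l^+)}\le\sqrt{D(\G)\log(\mu/\mu')}\,.\qedhere
\]
\end{proof}

\subsection{Crossing the Interval Between Two Scales}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Choose an orthonormal basis of $L=z^{-1}Z$ consisting of eigenvectors of $\mP\Pi_J\mP$. The eigenvalues are squares of scales, and every nonzero scale arises in this way. The $J$-parts of the basis vectors are pairwise orthogonal, and hence so are their $I$-parts. For a basis vector with scale $\sigma$, these parts have norms $\sigma$ and $\sqrt{1-\sigma^2}$, respectively.

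(i) The eigenspaces in $L$ for the eigenvalues $1$ and $0$ consist of the vectors supported on $J$ and on $I$, respectively. The number of other eigenvalues is therefore
\[
\sum_{U\in\{W,W^\perp\}}\big(\dim U-\dim(U\cap\R^B)-\dim(U\cap\R^N)\big),
\]
where $\R^B,\R^N\subseteq\R^n$ are coordinate subspaces. Each term is at most $\dim U$. It is also at most $\dim U^\perp$, because $\dim(U\cap\R^B)\ge|B|-\dim U^\perp$ and likewise for $N$. So each term is at most $d$.

(ii) Let $\zeta$ be an iterate with parameter $\rho\mu$, where $K'\rho_-<\rho\le\rho_+/K'$. We claim that the basic step from $\zeta$ reaches a parameter of at most $K'\rho_-\mu$. It suffices to prove this for $\rho_->0$, since $\rho_-=0$ may be replaced by arbitrarily small positive numbers.

Let $z'=z(\rho_-\mu)$ and $g=(\zeta-z')/z\in L$. By \eqref{eq:polar2}, $\norm{g_I}\le2K\sqrt n$ and $\norm{g_J}\le2K\sqrt n\,\rho$. Write $g=g^++g^-$, where $g^+$ uses the basis vectors with scale at least $\rho_+$, and $g^-$ uses those with scale at most $\rho_-$. The orthogonality relations above and $\rho_-\le1/2$ give
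\[
\norm{g^+_I}\le\norm{g_J}/\rho_+,\qquad\norm{g^-_J}\le2\rho_-\norm{g_I}.
\]
The vector $w=zg^+/\zeta$ lies in $\zeta^{-1}Z$, and $\1-w=(z'+zg^-)/\zeta$. Applying \eqref{eq:polar2} again,
\[
\norm{w_I}\le4K^2\sqrt n\,\frac\rho{\rho_+},\qquad
\norm{\1-w_J}\le\frac{2K}\rho\big(2K\sqrt n\,\rho_-+4K\sqrt n\,\rho_-\big)=12K^2\sqrt n\,\frac{\rho_-}\rho .
\]
Since $12K^2\sqrt n\le K'\delta/15$, the vector $w$ is a $(K'\rho_-/\rho,\ \delta/15)$-direction at $\zeta$. The claim follows from Proposition~\ref{prop:step}.

Thus at most one member of the run has its parameter in $(K'\rho_-\mu,\rho_+\mu/K']$. The rest of $\G'$ is covered by at most two subintervals, each with endpoint ratio at most $K'$. We apply the second bound of Lemma~\ref{lem:count} to these.
\end{proof}

\section{The Wide Neighborhood Algorithm}\label{sec:wide}

In this section $\beta=1/6$, so $\eps$ is an absolute constant. Let $K$ be as in Theorem~\ref{thm:wide}, and let $\Lambda=\lceil\log_2K\rceil$. Since $n\ge2$, we have $K\ge100n$.

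\subsection{Computing a Center}

The procedure $\textsc{Center}(U,y^0,p^0)$ takes a subspace $U\subseteq\R^k$ and positive vectors $y^0,p^0$. It sets $g=1/y^0-p^0$ and $(y,p,t)=(y^0,1/y^0,1)$. While $t>0$, it performs the following iteration.
\begin{enumerate}
\item Find the $h\in g+U^\perp$ that minimizes $\norm{h/p}$. Let $\alpha=\min\{t,\,1/(8\nrm(h/p))\}$, with $\alpha=t$ if $h=0$.
\item Replace $(p,t)$ by $(p-\alpha h,\,t-\alpha)$. Then take a full Newton step at $(y,p)$.
\end{enumerate}
When $t=0$, it returns $(y,p)$.

\begin{lemma}\label{lem:center}
The output is positive and satisfies $y\in y^0+U$, $p\in p^0+U^\perp$, and $\norm{yp-\1}\le1/16$. Let $y^*$ be the $U$-center of $(y^0,p^0)$. If $\Psi(y^0/y^*)\le\Delta$ and $y^*\le\gamma y^0$ for some $\Delta,\gamma\ge1$, then the number of iterations is $O(\sqrt{\Delta\log(4k\Delta\gamma)})$.
\end{lemma}
\begin{proof}
The procedure maintains $y,p>0$, $y\in y^0+U$, $p\in p^0+tg+U^\perp$, and $\norm{yp-\1}\le1/16$. Indeed, for $0\le\alpha'\le\alpha$, the vector $p-\alpha'h$ is positive and
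\begin{equation}\label{eq:shift}
\norm{y(p-\alpha'h)-\1}\le\tfrac1{16}+\tfrac{17}{16}\cdot\tfrac18\le\tfrac15 .
\end{equation}
The Newton step then reduces the error to at most $1/25$.

For $t\in[0,1]$, the vector $p^0+tg$ is positive. Let $y_t$ be the $U$-center of $(y^0,p^0+tg)$. It is smooth in $t$ by the implicit function theorem, with $y_0=y^*$ and $y_1=y^0$. Differentiation gives $\dot y_t\in U$ and $-\dot y_t/y_t^2\in g+U^\perp$. Let $v(t)=\norm{\dot y_t/y_t}$. For every $h'\in g+U^\perp$, we have $v(t)^2=-\pr{h'}{\dot y_t}\le\norm{h'y_t}\,v(t)$. Hence
\begin{equation}\label{eq:speed}
v(t)=\min\{\norm{h'y_t}:h'\in g+U^\perp\},
\end{equation}
where the minimum is attained at $h'=-\dot y_t/y_t^2$.

Consider an iteration other than the last, and let $t'\in[t-\alpha,t]$. By \eqref{eq:shift} and Proposition~\ref{prop:center}, $y\le\frac75y_{t'}$. Since $yp\ge15/16$, we get $y_{t'}\ge1/(2p)$. Then \eqref{eq:speed} gives $v(t')\ge\norm{h/p}/2$, while $\alpha\ge1/(16\norm{h/p})$. So the integral of $v$ over $[t-\alpha,t]$ is at least $1/32$. The number of iterations is therefore at most $1+32\int_0^1v$.

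It remains to bound this integral. Since $1/y^*-1/y_t\in-tg+U^\perp$,
\[
\frac d{dt}\Psi(y_t/y^*)=\pr{1/y^*-1/y_t}{\dot y_t}=t\,v(t)^2 .
\]
Thus $\int_0^1t\,v(t)^2dt\le\Delta$ and $\Psi(y_t/y^*)\le\Delta$. By Proposition~\ref{prop:psi}(i), $y_t\le4\Delta y^*$. Taking $h'=1/y^0-1/y^*$ in \eqref{eq:speed} shows that $v(t)\le V$, where $V=4\sqrt k\,\Delta\gamma$. Finally, by Cauchy--Schwarz,
\[
\int_0^1v\le1+\Big(\int_{1/V}^1t\,v(t)^2dt\Big)^{1/2}\Big(\int_{1/V}^1\frac{dt}t\Big)^{1/2}\le1+\sqrt{\Delta\log V}.\qedhere
\]
\end{proof}

\subsection{Jumps}

The procedure $\textsc{Jump}(z,I,\rho,R)$ takes an iterate $z$ with parameter $\mu$, a selector $I$, a number $\rho\in(0,K^{-5})$, and a budget $R\ge1$. Put $\rho_1=K^2\rho$, $\rho_2=K^5\rho$, and $\nu=\rho_2\mu$.
\begin{enumerate}
\item \emph{Extrapolate and project.} Let $\tilde z=z^{[\rho_1]}$. Let $z^{\rm a}$ be the second vector returned by $\textsc{Center}(Z^\perp,1/\tilde z,z)$.
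\item \emph{Mix.} Let $z^{\rm b}=(1-\rho_2)z^{\rm a}+\rho_2z$.
\item \emph{Recenter.} Let $(y,p)=\textsc{Center}(W,x^{\rm b},s^{\rm b}/\nu)$. Obtain $z^{\rm new}$ from $(y,\nu p)$ by three corrector steps with target $\nu$.
\end{enumerate}
Each call to \textsc{Center} is abandoned after $CR\Lambda$ iterations, where $C$ is an absolute constant fixed below. The jump \emph{succeeds} if neither call is abandoned and $z^{\rm new}_I\ge z_I/(2K)$.

The points $z^{\rm a}$ and $z^{\rm b}$ are positive elements of $\F$, so the procedure is well defined for every input. They are auxiliary points. When the algorithm takes a jump, its trajectory is the segment $[z,z^{\rm new}]$.

\begin{lemma}\label{lem:jump-safe}
If the jump succeeds, then $z^{\rm new}$ is an iterate with parameter $K^5\rho\mu<\mu$, and $[z,z^{\rm new}]\subseteq\Nw(1-\frac1{5K})$.
\end{lemma}
\begin{proof}
The first claim holds because $(y,\nu p)$ is $(\nu,1/16)$-centered. Let $\bar z=(1-\alpha)z+\alpha z^{\rm new}$. In the product $\bar z_I\bar z_J$, drop the term $\alpha(1-\alpha)z_Iz_J^{\rm new}$ and use $z^{\rm new}_I\ge z_I/(2K)$. This gives
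\[
\bar x\bar s\ge\frac{1-\eps}{2K}\big((1-\alpha)\mu+\alpha^2\nu\big)\ge\frac{1-\eps}{4K}\big((1-\alpha)\mu+\alpha\nu\big)\ge\frac{\gap(\bar z)}{5K},
\]
where the middle inequality uses $\alpha(1-\alpha)\nu\le(1-\alpha)\mu$.
\end{proof}

\begin{lemma}\label{lem:jump}
There is an absolute constant $C$ for which the following holds. Let $\G$ be $K$-polarized with selector $I$. If $\mu,\rho\mu\in\G$ and $D(\G)\le R^2\Lambda$, then $\textsc{Jump}(z,I,\rho,R)$ succeeds.
\end{lemma}
\begin{proof}
Write $E=D(\G)$. We verify the hypotheses of Lemma~\ref{lem:center} for both calls.

\emph{A feasible point close to $\tilde z$.} Let $z'=z(\rho\mu)$. Since $\rho<K^{-2}$, inequality \eqref{eq:polar} shows that $z'_I/z_I(\mu)$ is the vector $a$ of Lemma~\ref{lem:drift} for $(\rho\mu,\mu]$. So $\Psi(z_I'/z_I(\mu))\le E$. Proposition~\ref{prop:psi}(ii) and \eqref{eq:centered} then give $\Psi(z'_I/z_I)\le2E+1$. The point $z''=(1-\rho_1)z'+\rho_1z\in\F$ satisfies
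\[
\frac{z''_I}{\tilde z_I}=(1-\rho_1)\frac{z'_I}{z_I}+\rho_1\1,\qquad\frac{z''_J}{\tilde z_J}=\1+(1-\rho_1)\frac{z'_J}{\rho_1z_J}.
\]
By convexity, $\Psi$ is at most $2E+1$ on the first vector. By \eqref{eq:polar2}, the second vector is within distance $2\sqrt n/K\le1/2$ of $\1$. Hence
\[
\Psi(z''/\tilde z)\le2E+2,\qquad(2K)^{-1}\le z''/\tilde z\le2K .
\]

\emph{The first call.} Let $\hat z$ be the $Z$-center of $(z'',1/\tilde z)$. By Proposition~\ref{prop:center}, $\Psi(\hat z/\tilde z)\le\Psi(z''/\tilde z)\le2E+2$, and
\[
\sum_j\Big(\frac{z''_j}{\hat z_j}+\frac{\hat z_j}{\tilde z_j}\Big)=2n+\sum_j\frac{z_j''}{\tilde z_j}\le6nK\le\frac{K^2}{10}.
\]
Together with $z''\ge\tilde z/(2K)$, this gives $5K^{-3}\le\hat z/\tilde z\le K^2/10$. Since $z-z''\in Z$, the vector $1/\hat z$ is the $Z^\perp$-center of $(1/\tilde z,z)$. So Lemma~\ref{lem:center} applies to the first call with $\Delta=2E+2$ and $\gamma=K^3$. By Proposition~\ref{prop:center}, its output satisfies $\norm{z^{\rm a}/\hat z-\1}\le1/8$. Consequently,
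\[
\Psi(z^{\rm a}/\tilde z)\le4E+5,\qquad4K^{-3}\le z^{\rm a}/\tilde z\le K^2/8 .
\]

\emph{The second call.} Let $r=z^{\rm b}/z^{[\rho_2]}$. The vector $r_I$ is a convex combination of $z^{\rm a}_I/\tilde z_I$ and $\1$. Thus $\Psi(r_I)\le4E+5$ and $4K^{-3}\le r_I\le K^2/8$. Next, $r_J=\1+(1-\rho_2)K^{-3}z^{\rm a}_J/\tilde z_J$. Thus $r_J\ge1$ and $\norm{r_J-\1}\le\sqrt n/(8K)\le1/2$. We have $x^{\rm b}s^{\rm b}/\nu=r_I\,r_J\,(xs/\mu)$. Two applications of Proposition~\ref{prop:psi}(ii), and the bounds on the entries, give
\[
\Psi(x^{\rm b}s^{\rm b}/\nu)\le16E+23,\qquad K^{-3}\le x^{\rm b}s^{\rm b}/\nu\le K^2/4 .
\]
The $W$-center of $(x^{\rm b},s^{\rm b}/\nu)$ is $x(\nu)$. By Proposition~\ref{prop:center}, $\Psi(x^{\rm b}/x(\nu))\le16E+23$ and $x(\nu)s^{\rm b}/\nu\le n+nK^2/4\le K^3$. Dividing the latter by $x^{\rm b}s^{\rm b}/\nu$ gives $x(\nu)\le K^6x^{\rm b}$. So Lemma~\ref{lem:center} applies with $\Delta=16E+23$ and $\gamma=K^6$.

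Since $E\le n\log K\le K^2$, both calls have $\log(4k\Delta\gamma)=O(\Lambda)$. Each therefore ends within $O(\sqrt{(E+1)\Lambda})=O(R\Lambda)$ iterations, and we let $C$ be the implied constant. Finally, $\nu\in\G$, so \eqref{eq:polar2} gives $z^{\rm new}_I\ge z_I/(2K)$.
\end{proof}

\subsection{Description of the Algorithm}

The algorithm does not know the selector, the lower endpoint, or the drift of the current polarized interval. It reads the selector from its own history, searches for the endpoint among the scales, and cycles through budgets.

Let $R_{\max}$ be the least power of two that is at least $\sqrt n$. Let $R_j$ be the largest power of two that divides $j$ and is at most $R_{\max}$. After three initial corrector steps, \textsc{Wide-IPM} performs rounds $j=1,2,\dots$. It stops as soon as the parameter is at most $\mu_1$. Round $j$ is as follows.
\begin{enumerate}
\item Take $\Lambda$ basic steps. Let $z$ be the resulting iterate and $\mu$ its parameter.
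\item Let $z^{\rm old}$ be the latest iterate at which a basic step began and whose parameter is at least $K^3\mu$. If there is none, end the round. Otherwise form $I$ by selecting, for each $i$, a coordinate on which $z/z^{\rm old}$ is the larger of the two.
\item Approximate the scales of $(z,I)$ by Theorem~\ref{thm:svd}. Let $\rho^{(1)}\ge\dots\ge\rho^{(k)}$ be the approximations that lie in $(0,K^{-5})$.
\item Start with $\ell=0$ and $\ell'=k+1$. While $\ell'>\ell+1$, let $i=\lfloor(\ell+\ell')/2\rfloor$ and call $\textsc{Jump}(z,I,\rho^{(i)},R_j)$. Set $\ell=i$ if it succeeds, and $\ell'=i$ if it does not.
\item If $\ell\ge1$, move to the result of the jump for $\rho^{(\ell)}$.
\end{enumerate}
We call steps 3--5 a \emph{search}. With the convention $\rho^{(0)}=K^{-5}$, the parameter after a search is always $K^5\rho^{(\ell)}\mu$.

\subsection{Bounding the Number of Iterations}

\begin{lemma}\label{lem:wide-count}
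For every $K$-polarized interval $\G$, the run of \textsc{Wide-IPM} has $\#\G=O\big(\Lambda+\sqrt{D(\G)\Lambda}\big)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Basic steps stay in $\clN(1/6)$. With Lemma~\ref{lem:jump-safe}, this proves the claim about the trajectory. Partition $(\mu_1,\mu_0]$ into $T_K$ intervals $\G_l$ that are $K$-polarized. By Lemma~\ref{lem:wide-count}, Cauchy--Schwarz, and Lemma~\ref{lem:amortized}, the number of basic steps is
\[
O\Big(T_K\Lambda+\sqrt\Lambda\sum_l\sqrt{D(\G_l)}\Big)=O\big(\Lambda\sqrt{T_KS_K}\big).
\]
So the number of rounds is $q=O(\sqrt{T_KS_K})$. A budget $R$ occurs in at most $q/R$ rounds, which gives $\sum_{j\le q}R_j=O(q\log n)$. The search in round $j$ tries $O(\log n)$ jumps, each with $O(R_j\Lambda)$ iterations. The total number of iterations is thus $O(\sqrt{T_KS_K}\,\Lambda\log^2n)$. By Lemma~\ref{lem:translate} and $T_K\le S_K\le nT_K$, the factor $\sqrt{T_KS_K}$ is at most each of $\sqrt{2TS}$, $\sqrt n\,T$, and $2S$.
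\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wide-count}]
Let $E=D(\G)$, and let $R\ge1$ be the least power of two with $R^2\Lambda\ge E$. Then $R\le R_{\max}$, because $E\le n\Lambda$. Also $R\Lambda=O(\Lambda+\sqrt{E\Lambda})$, so it suffices to show that $\#\G=O(R\Lambda)$. By Lemma~\ref{lem:count}, a subinterval of $\G$ with endpoint ratio $K^{O(1)}$ contains $O(R\Lambda)$ members of the run. In each stage below, there is nothing more to prove if the parameter has left $\G$.

\emph{Finding the selector.} Consider the first member of the run in $\G$. After $O(R\Lambda)$ basic steps, the parameter has decreased by a factor $K^3$. From then on, both $z$ and $z^{\rm old}$ have parameters in $\G$. By \eqref{eq:polar2}, the ratio $z/z^{\rm old}$ is at least $1/(2K)$ on the selector of $\G$, and at most $2/K^2<1/(2K)$ on its complement. So step 2 finds the selector of $\G$.

\emph{A search with sufficient budget.} Within $R$ further rounds, that is, within $R\Lambda$ basic steps, a search with $R_j\ge R$ takes place. Let $z$ and $\mu$ be its starting iterate and parameter, and let $\ell$ be its final index. Let $\rho_-\mu$ be the lower endpoint of $\G$, and put $\rho_+=\rho^{(\ell)}/2$.

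We claim that no scale of $(z,I)$ lies in $(\rho_-,\rho_+)$. Otherwise its approximation would lie in $(\rho_-,\rho^{(\ell)})$. Then $\ell<k$ and $\rho^{(\ell+1)}>\rho_-$, so $\rho^{(\ell+1)}\mu\in\G$. The search ended with $\ell'=\ell+1\le k$, so the jump for $\rho^{(\ell+1)}$ was tried and did not succeed. This contradicts Lemma~\ref{lem:jump}.

\emph{Leaving the interval.} After the search, the parameter is $2K^5\rho_+\mu$. The interval $\G\cap(\rho_+\mu,2K^5\rho_+\mu]$ contains $O(R\Lambda)$ members of the run. If $\rho_-<\rho_+$, then Lemma~\ref{lem:gap}(ii) gives the same bound for $(\rho_-\mu,\rho_+\mu]$, since $\log K'=O(\Lambda)$.
\end{proof}

\section{A Lower Bound for the Narrow Neighborhood}\label{sec:lower}

The example is a direct sum of blocks with four variables. In each block, one variable changes by a constant factor along the central path, and different blocks do so at different scales. The wide neighborhood absorbs all these changes, while a curve in the narrow neighborhood must turn at each of them.

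\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $\xi>0$, consider the block
\[
\min\ x_3+x_4\qquad\text{subject to}\qquad x_1+x_2=2,\quad x_3-x_4=\xi\big(x_1-\tfrac12\big),\quad x\ge0 .
\]
Its dual slack vectors are $s=(\pi+\xi\lambda,\ \pi,\ 1-\lambda,\ 1+\lambda)$ with $\pi,\lambda\in\R$. Our program is the direct sum of the blocks with $\xi_j=10^{-7j}$, for $j=1,\dots,n/4$. Its optimal value is $0$.

\emph{The values of $T$ and $S$.} In every block, take $x=(\frac12,\frac32,\mu,\mu)$ and $s=(\mu,\mu,1,1)$. The products are $(\frac\mu2,\frac{3\mu}2,\mu,\mu)$. As $\mu$ ranges over $[0,1]$, these points form one segment in $\clNw(1/2)\subseteq\clNw(3/4)$, parametrized by the gap. So $T=1$. In every block, $\mx_1(g)$ and $\mx_2(g)$ lie in $[1/2,2]$, while $\mx_3(g)$ and $\mx_4(g)$ lie in $[g/2,g]$. The functions $1/2$ and $g/2$ show that $S_i=1$ for all $i$.

\emph{Points in the narrow neighborhood.} Consider a point of $\clN(1/6)$ with gap $\mu>0$, and a block with constant $\xi$. All products $x_is_i$ lie in $[5\mu/6,7\mu/6]$. Also $\pi\ge0$ and $|\lambda|\le1$.
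\begin{enumerate}
\item[(a)] If $\mu\ge100\xi$, then $x_1\ge4/5$. Indeed, $x_2\le2$ gives $s_2\ge5\mu/12$. Hence $s_1\le s_2+\xi\le1.024\,s_2$, and $x_2/x_1\le\frac75\,s_1/s_2\le3/2$.
\item[(b)] If $\mu\le\xi/100$, then $x_1\le3/5$. Otherwise $x_3\ge\xi/10\ge10\mu$, so $s_3\le7/60$ and $\lambda\ge1/2$. Then $s_1\ge\xi/2\ge50\mu$ and $x_1s_1\ge30\mu$, a contradiction.
\end{enumerate}

Suppose that a line segment in $\clN(1/6)$ attains every gap in $[\xi/100,10^4\xi]$. Along it, $x_1$ is an affine function of the gap. By (b), it is at most $3/5$ at the lower end of this range, and it is at most $2$ at the upper end. At gap $100\xi$, it is therefore at most $3/5+2/100$. This contradicts (a).

Hence every polygonal curve in $\clN(1/6)$ from gap $1$ to gap $0$ has a vertex with gap in $[\xi_j/100,10^4\xi_j]$ for each $j$. These $n/4$ intervals are disjoint and lie in $(0,1)$, so the curve has more than $n/4$ segments.
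\end{proof}

\end{document}
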